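# THE $L^2$ FLUX COST OF A DAM PROBLEM AND ITS RELAXATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The free boundary of a dam problem can be sought by minimizing the squared $L^2$-norm of the flux across a trial boundary. We compute the lower semicontinuous envelope of this cost under uniform convergence of locally Lipschitz graphs. The dam, of any dimension, has vertical walls, a horizontal base and a Lipschitz permeability that does not decrease with height. The envelope measures only outflow. Hence every admissible graph across which water only enters is the limit of a minimizing sequence.

## 1. Introduction

Consider water seeping through a porous dam of permeability $k$ between two reservoirs with levels $y_1>y_2$. The wet region $\Omega(\varphi)$ lies below an unknown curve $\Gamma(\varphi)$, and the piezometric head $u$ satisfies

$$(1.1)\qquad \begin{cases}\nabla\cdot(k\nabla u)=0 &\text{in }\Omega(\varphi),\\ u=\max(y,y_i) &\text{on the wall facing reservoir } i,\\ k\,\partial_\nu u=0 &\text{on the base},\\ u=y,\quad k\,\partial_\nu u=0 &\text{on }\Gamma(\varphi).\end{cases}$$

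Begis and Glowinski [**5**] turned (1.1) into a shape optimization problem by moving the Dirichlet condition on $\Gamma(\varphi)$ into a cost functional. Haslinger, Hoffmann and Mäkinen [**12**] keep that condition and minimize the normal component of $\lambda=k\nabla u$. Their existence and convergence theorems concern a dual norm of $\lambda\cdot\nu$. Their computations [**12**, Section 5] use instead the finite element version of

$$\mathcal N(\varphi)=\frac12\int_{\Gamma(\varphi)}(\lambda\cdot\nu)^2\,d\sigma. \tag{1.2}$$

They also make a point of imposing as few restrictions as possible on $\varphi$, and require only compactness for uniform convergence.

The two costs have the same zeros. We ask whether their minimizing sequences have the same limits and, more precisely, what $\mathcal N$ still measures after a passage to a uniform limit.

We answer this for dams of any dimension with vertical walls, a horizontal base and a Lipschitz permeability satisfying $\partial_yk\ge0$. On locally Lipschitz graphs, the lower semicontinuous envelope of $\mathcal N$ is

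$$\overline{\mathcal N}(\varphi)=\frac12\int_{\Gamma(\varphi)}\big([\lambda\cdot\nu]^-\big)^2\,d\sigma \tag{1.3}$$

(Theorem 2.1). The velocity of the water is $-\lambda$. Thus no oscillation of the graph reduces the cost of outflow, whereas suitable oscillations remove the whole cost of inflow.

It follows that an admissible graph is the limit of a minimizing sequence exactly when $\lambda\cdot\nu\ge0$ on it, even if the approximating shapes need not be graphs (Theorem 5.1). If slopes are bounded by a large $M$, a false limit of bounded slope has relaxed cost of order $1/M$ (Theorem 5.2). For the homogeneous rectangular dam, the false limits include the completely wet dam and the water table of every higher downstream level. For that dam we also find the exact constant in the $1/M$ law, and prove without any compactness that minimizing sequences cannot end below the true free boundary (Section 6).

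The closest earlier results known to us concern the Bernoulli problem and are local. Eppler and Harbrecht [**8**] proved that tracking Neumann data in $L^2$ has a coercive shape Hessian at the solution, and the formulation is therefore regarded as well posed; see also [**11**]. Such results concern smooth perturbations of the solution and do not detect (1.3). Relaxation of shape functionals with boundary integrals is studied in [**6**], for integrands involving the trace of the state rather than its normal derivative.

Our lower bound follows Tartar's idea [**15**] of comparing an integrand with weakly continuous quantities. Here these come from the Rellich identity, which is used in [**1**] for other estimates on graphs of arbitrary slope. The upper bound uses a modification of the Saffman–Taylor fingers [**14**]. The wet columns between the fingers imitate unsaturated flow, as in Alt's formulation [**3**].

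## 2. Setting of the problem

Let $D\subset\mathbb R^d$, $d\ge1$, be a bounded Lipschitz domain. Points of $C_D=D\times(0,\infty)$ are written $(x,y)$, and $e$ is the upward unit vector. The dam is $\hat\Omega=D\times(0,H)$. Its walls are permeable above a relatively open set $S\subset\partial D$. The remaining walls and the base are impervious. The water levels are the values on $S$ of a Lipschitz function $\varphi_0$, with $\varphi_0>0$ on $\overline D$ and $\varphi_0<H$ in $D$. Throughout the paper we assume that

$$k \text{ is Lipschitz and positive on } \overline{\hat\Omega},\qquad \partial_yk\ge0.$$

We put $\Omega(\varphi)=\{(x,y)\in C_D\mid y<\varphi(x)\}$ and $a^\pm=\max(\pm a,0)$.

**Definition 2.1.** $\mathcal U$ is the set of all $\varphi\in C(\overline D)$ that are locally Lipschitz in $D$ and satisfy $\varphi_0<\varphi\le H$ in $D$.

**Definition 2.2.** $\mathcal O$ is the family of open sets $\Omega$ with $\Omega(\varphi_0)\subset\Omega\subset\hat\Omega$ that are Lipschitz domains near every point of $\Gamma=\partial\Omega\cap C_D$. For $\Omega_j\in\mathcal O$ and $\varphi\in\mathcal U$, we write $\Omega_j\to\Omega(\varphi)$ if
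$$\Omega(\varphi-\varepsilon_j)\subset\Omega_j\subset\Omega(\varphi+\varepsilon_j),\qquad\varepsilon_j\to0+.$$
For graphs this is uniform convergence.

We use the pressure $p=u-y$, extended by zero, as the state. Let $\Phi=(\varphi_0(x)-y)^+$ and

$$V(\Omega)=\{v\in H^1(C_D)\mid v=0\text{ a.e. in }C_D\setminus\Omega,\ v=0\text{ on }S\times(0,\infty)\}.$$

The state problem is

$$(P(\Omega))\qquad\begin{cases}\text{Find }p\in\Phi+V(\Omega)\text{ such that}\\ \int_\Omega k(\nabla p+e)\cdot\nabla v=0\quad\forall v\in V(\Omega).\end{cases}$$

Its unique solution minimizes $E(v)=\int_{\hat\Omega}k\,(\frac12|\nabla v|^2+\partial_yv)$ over $\Phi+V(\Omega)$. On $\Gamma$, with outer normal $\nu$, we write

$$t=-\partial_\nu p,\qquad s=\nu\cdot e,\qquad\text{so that}\qquad\lambda\cdot\nu=k(s-t).$$

Lemmas 2.1 and 2.2 below show that $t\ge0$ and $t\in L^2_{\rm loc}(\Gamma)$. Hence (1.2) defines $\mathcal N(\Omega)\in[0,\infty]$ on $\mathcal O$, and (1.3) defines $\overline{\mathcal N}$ on $\mathcal U$.

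On a graph we regard $t,s,\nu,k$ as functions of $x$. Then $s=(1+|\nabla\varphi|^2)^{-1/2}$ and $s\,d\sigma=dx$. Quantities belonging to $\Omega_j$ or $\varphi_j$ carry the index $j$.

**Remark 2.1.** The cost in [**12**] also penalizes inflow through the seepage face. That term vanishes here, because the face is vertical, $p=0$ on it and $p\ge0$ in $\Omega$.

Our main result is

**Theorem 2.1.** *Let $\varphi\in\mathcal U$.*

*(a) If $\varphi_j\in\mathcal U$ and $\varphi_j\to\varphi$ uniformly, then $\liminf\mathcal N(\varphi_j)\ge\overline{\mathcal N}(\varphi)$.*

*(b) There are $\varphi_j\in\mathcal U$ such that $\varphi_j\to\varphi$ uniformly and $\mathcal N(\varphi_j)\to\overline{\mathcal N}(\varphi)$.*

The two parts are proved in Sections 3 and 4. Both rest on the next three lemmas.

**Lemma 2.1.** *The state $p$ is nonnegative and increases with $\Omega$. If $\Omega_j\to\Omega(\varphi)$, then $p_j\to p$ strongly in $H^1(C_D)$.*

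Proof: For $0\le v\in V(\Omega)$ we have
$$\int k\,\partial_yv=-\int(\partial_yk)v-\int_D(kv)(x,0)\,dx\le0.$$
Testing $(P(\Omega))$ with $p^-$ therefore gives $p^-=0$. If $\Omega_1\subset\Omega_2$, then $(p_1-p_2)^+\in V(\Omega_1)\subset V(\Omega_2)$. Testing both problems with this function shows that it vanishes.

Let $\Omega_j\to\Omega(\varphi)$. Since $E(p_j)\le E(\Phi)$, the sequence $p_j$ is bounded in $H^1(C_D)$. Its weak limit points belong to $\Phi+V(\Omega(\varphi))$. The functions $(p-\Phi)(x,y+\varepsilon_j)$ belong to $V(\Omega_j)$ and tend strongly to $p-\Phi$, so $\limsup E(p_j)\le E(p)$. Thus $p_j\rightharpoonup p$ and $E(p_j)\to E(p)$, which gives strong convergence. ∎

**Lemma 2.2.** *Let $\Omega\in\mathcal O$ and let $O\subset C_D$ be open. Let $v\in H^1(O)$ vanish outside $\Omega$, with $\Delta v\in L^2(O\cap\Omega)$. Then $\partial_\nu v\in L^2_{\rm loc}(\Gamma\cap O)$, and $\partial_\nu v\le0$ if $v\ge0$. For $\xi\in C_c^1(O)$ and $\alpha\in\mathbb R^{d+1}$,*

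$$\int_\Gamma\xi\,\partial_\nu v\,d\sigma=\int_\Omega(\nabla\xi\cdot\nabla v+\xi\Delta v),\tag{2.1}$$

$$\int_\Gamma\xi\,(\partial_\nu v)^2\,\alpha\cdot\nu\,d\sigma=\int_\Omega\Big(2(\alpha\cdot\nabla v)(\nabla\xi\cdot\nabla v+\xi\Delta v)-(\alpha\cdot\nabla\xi)|\nabla v|^2\Big).\tag{2.2}$$

*If $v$ is harmonic in $O\cap\Omega$, then $\nabla v$ tends nontangentially to $(\partial_\nu v)\nu$ a.e., and its local nontangential maximal function is locally in $L^2$.*

These are the known Green and Rellich identities in Lipschitz domains. Multiplication by a cut-off and subtraction of a Newtonian potential, which is in $H^2$, reduce the lemma to the theory of harmonic functions with $H^1$ boundary values [**13**], [**16**].

Fix $\theta\in C_c^1(0,\infty)$ with $\theta=1$ on $[\min\varphi_0,H]$.

**Lemma 2.3.** *Let $\Omega_j\to\Omega=\Omega(\varphi)$, let $A\subset D$ be open and put $O=A\times(0,\infty)$. Let $v_j$ and $v$ be as in Lemma 2.2 for $\Omega_j$ and $\Omega$. Suppose that $v_j\to v$ in $H^1(O)$ and that their Laplacians, taken in $\Omega_j$ and $\Omega$ and extended by zero, converge in $L^2(O)$. Then, for $\zeta\in C_c^1(A)$ and $\alpha\in\mathbb R^{d+1}$,*

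$$\int_{\Gamma_j}\zeta\,\partial_\nu v_j\,d\sigma_j\to\int_\Gamma\zeta\,\partial_\nu v\,d\sigma,\tag{2.3}$$

$$\int_{\Gamma_j}\zeta\,(\partial_\nu v_j)^2\,\alpha\cdot\nu_j\,d\sigma_j\to\int_\Gamma\zeta\,(\partial_\nu v)^2\,\alpha\cdot\nu\,d\sigma.\tag{2.4}$$

*In particular, this holds for $v_j=p_j$ and $A=D$.*

Proof: Take $\xi=\zeta(x)\theta(y)$ in (2.1) and (2.2). The right-hand sides converge. For the states, use Lemma 2.1 and the equation $\Delta p_j=-k^{-1}\nabla k\cdot(\nabla p_j+e)$ in $\Omega_j$. ∎

No bound on the slope or the area of $\Gamma_j$ is needed in this lemma.

## 3. The lower bound

**Lemma 3.1.** *Let $\bar\nu$ be a unit vector with $\bar s=\bar\nu\cdot e\ge0$, and let $a>\bar s$. Put*

$$\gamma=a-\bar s,\qquad\alpha=\frac{\gamma}{a^2}\big((a+\bar s)\bar\nu-e\big).$$

*Then, for every $t\in\mathbb R$ and every unit vector $\nu$ with $s=\nu\cdot e\ge0$,*

$$(t-s)^2\ge t^2\,\alpha\cdot\nu-\gamma s.\tag{3.1}$$

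*Equality holds for $(t,\nu)=(a,\bar\nu)$.*

Proof: We have $(a+\bar s-s)(s+\gamma)=a^2-(s-\bar s)^2\le a^2$. Since $\bar\nu\cdot\nu\le1$, it follows that
$$\alpha\cdot\nu\le\frac\gamma{a^2}(a+\bar s-s)\le\frac\gamma{s+\gamma}.$$
Moreover,
$$(t-s)^2+\gamma s-\frac{\gamma t^2}{s+\gamma}=\frac{s\,(t-s-\gamma)^2}{s+\gamma}\ge0.$$
All these inequalities are equalities at $(a,\bar\nu)$. ∎

Proof of Theorem 2.1(a): Pass to a subsequence along which $\mathcal N(\varphi_j)$ tends to its lower limit, which we may assume finite. We may also assume that the measures $(t_j-s_j)^2d\sigma_j$ on $D$ converge weakly-$*$ to a measure $\mu\ge0$.

Let $\mathcal A$ be the set of all pairs $(\alpha,\gamma)$ for which (3.1) holds for all $t$ and all unit $\nu$ with $\nu\cdot e\ge0$. It contains $(0,0)$ and the pairs of Lemma 3.1. For $(\alpha,\gamma)\in\mathcal A$, integrate (3.1) over $\Gamma_j$ against $0\le\zeta\in C_c^1(D)$. Using (2.4) and $s_j\,d\sigma_j=dx=s\,d\sigma$, we obtain
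$$\mu\ge(t^2\,\alpha\cdot\nu-\gamma s)\,d\sigma.$$
Let $(\alpha,\gamma)$ run through a countable dense subset of $\mathcal A$. The density of the absolutely continuous part of $\mu$ with respect to $\sigma$ is then a.e. at least
$$\sup_{(\alpha,\gamma)\in\mathcal A}(t^2\,\alpha\cdot\nu-\gamma s)\ge\big((t-s)^+\big)^2.$$
Finally, $k(x,\varphi_j(x))\to k(x,\varphi(x))$ uniformly. Hence $\lim2\mathcal N(\varphi_j)\ge\int_Dk^2\,d\mu\ge2\overline{\mathcal N}(\varphi)$. ∎

## 4. Construction of fingered boundaries

For $M>0$ we always write $\delta=(1+M^2)^{-1/2}$. Thus $|\nabla\varphi|\le M$ means $s\ge\delta$. The first lemma replaces a plane with inflow by a nearby graph across which the flux is at most $\delta$.

**Lemma 4.1.** *Let $\ell$ be affine on $\mathbb R^d$, let $s=(1+|\nabla\ell|^2)^{-1/2}$ and let $0<a<s-\delta$. For $\varepsilon>0$ there are Lipschitz functions $\ell_\varepsilon$ on $\mathbb R^d$ and $q_\varepsilon$ on $\mathbb R^{d+1}$ such that:*

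*(i) $\ell-C\varepsilon\le\ell_\varepsilon\le\ell$ and $|\nabla\ell_\varepsilon|\le M$;*

*(ii) $q_\varepsilon$ is harmonic below the graph of $\ell_\varepsilon$ and zero above it, and $q_\varepsilon\to as\,(\ell(x)-y)^+$ in $H^1_{\rm loc}$ as $\varepsilon\to0$;*

*(iii) on the graph of $\ell_\varepsilon$, the functions $s_\varepsilon=\nu\cdot e$ and $\tau_\varepsilon=-\partial_\nu q_\varepsilon$ satisfy $0\le s_\varepsilon-\tau_\varepsilon\le\delta$ a.e.*

Proof: After a translation and a horizontal rotation, $\ell=bx_1$. Everything will depend on $Z=x_1+iy$ only. Put
$$c=\frac sa(1+ib),\qquad\Sigma=\{Z\in\mathbb C\mid\operatorname{Re}Z>\delta|Z|\}.$$
Since $\operatorname{Re}c>1$, we have $|c-1|<|c|=1/a$. Also $\operatorname{Re}(c-1)=(s-a)/a>\delta/a$. Hence $c-1\in\Sigma$.

Let $g$ map the unit disc conformally onto the sector $\Sigma$, with $g(0)=c-1$. It is a Möbius map raised to the power $\frac2\pi\arccos\delta<1$, so its singularity on the circle is integrable. Define $f$ in the half-plane $\operatorname{Im}\omega<0$, up to a constant, by

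$$f'(\omega)=1+g(e^{-i\omega}).\tag{4.1}$$

The function $f(\omega)-c\omega$ is $2\pi$-periodic, bounded and continuous up to the real axis. On that axis it is absolutely continuous and (4.1) holds a.e. Apart from two points in each period, $f$ extends analytically across the axis.

Since $\operatorname{Re}f'\ge1$, integration along segments shows that $f$ is injective on the closed half-plane. It is also proper. As $f'\in1+\overline\Sigma\subset\Sigma$, the image of the real axis is the graph of an $M$-Lipschitz function $\ell_1$. The difference $\ell_1-\ell$ is bounded, and we choose the constant in $f$ so that $\ell_1\le\ell$. The image of the open half-plane is one of the two sides of this graph. It is the lower side, because $f-c\omega$ is bounded.

Let $q_1=-\operatorname{Im}f^{-1}$ below the graph and $q_1=0$ above it. Then $|\nabla q_1|=1/|f'|\le1$ below the graph. On the graph, $s_1=\operatorname{Re}f'/|f'|$, $\tau_1=1/|f'|$ and $g\in\partial\Sigma$. Therefore
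$$s_1-\tau_1=\frac{\operatorname{Re}g}{|1+g|}=\delta\,\frac{|g|}{|1+g|}\in[0,\delta].$$

Put $\ell_\varepsilon(x)=\varepsilon\ell_1(x/\varepsilon)$ and $q_\varepsilon(Z)=\varepsilon q_1(Z/\varepsilon)$. Then (i) and (iii) hold. The function $f^{-1}(Z)-Z/c$ is bounded, and $f'\to c$ as $\operatorname{Im}\omega\to-\infty$. Hence $q_\varepsilon$ converges uniformly to
$$(-\operatorname{Im}(Z/c))^+=as\,(bx_1-y)^+,$$
and the gradients converge boundedly a.e. This proves (ii). ∎

**Remark 4.1.** For $\delta=0$ and $b=0$, formula (4.1) gives the Saffman–Taylor fingers [**14**]. They carry no flux across their boundary, but they are separated by infinitely high columns of falling water. For $\delta>0$ the columns taper and end at a finite height. They collect the required water through their long, nearly vertical sides, with a small flux density.

We call $\{\varphi_j\}\subset\mathcal U$ an *inner approximation* of $\varphi\in\mathcal U$ if $\varphi_j\le\varphi$, $\varphi_j\to\varphi$ uniformly, and there is a compact $K\subset D$ such that $\varphi_j=\varphi$ outside $K$ and $\{\nabla\varphi_j\}$ is bounded in $L^\infty(K)$. We also put

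$$W_\delta=\big((t-s)^+\big)^2+\delta(s-t)^+,\qquad\mathcal K_\delta(\varphi)=\frac12\int_\Gamma k^2W_\delta\,d\sigma.$$

Since $t\ge0$,

$$(s-t)^2\le W_\delta+s^2,\qquad s^2d\sigma\le dx,\qquad(s-t)^+d\sigma\le dx.\tag{4.2}$$

In particular, each of $\mathcal N(\varphi)$, $\overline{\mathcal N}(\varphi)$ and $\mathcal K_\delta(\varphi)$ is finite if and only if $t\in L^2(d\sigma)$.

**Lemma 4.2.** *Let $\mathcal N(\varphi)<\infty$ and let $\{\varphi_j\}$ be an inner approximation of $\varphi$.*

*(i) For every compact $B\subset D$, $\ \limsup\int_Bt_j^2\,dx\le\int_Bt^2\,dx$.*

*(ii) Let $A\subset D$ be open with $|D\cap\partial A|=0$, and let $\nabla\varphi_j\to\nabla\varphi$ a.e. in $A$. Then the contributions of $A$ to $\mathcal N(\varphi_j)$ and $\mathcal K_\delta(\varphi_j)$ converge to its contributions to $\mathcal N(\varphi)$ and $\mathcal K_\delta(\varphi)$.*

Proof: With $\alpha=e$, (2.4) says that $\int\zeta t_j^2\,dx\to\int\zeta t^2\,dx$. This gives (i).

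The functions $s_j$ are locally bounded away from zero, uniformly in $j$. By (i) and (2.3), $t_j/s_j\rightharpoonup t/s$ in $L^2_{\rm loc}(D)$. Since $s_j\to s$ a.e. in $A$, we get $t_j\rightharpoonup t$ in $L^2(A\cap K')$ for every compact $K'\subset D$. By (i) with $B=\overline A\cap K'$, this convergence is strong.

Outside $K$ we have $s_j=s$. There we also have $0\le t_j\le t$, by Lemma 2.2 applied to $p_j\ge0$ and $p-p_j\ge0$. As $t\in L^2(d\sigma)$, it follows that
$$(s_j-t_j)s_j^{-1/2}\to(s-t)s^{-1/2}\quad\text{in }L^2(A).$$
This settles the quadratic terms. The remaining integrand $(s_j-t_j)^+/s_j$ is bounded by $1$ and converges in measure. ∎

**Lemma 4.3.** *Let $\varphi\in\mathcal U$ and $M>0$. There are $\psi_j\in\mathcal U$, each equal to $\varphi$ near $\partial D$, such that $\psi_j\to\varphi$ uniformly and*
$$\limsup\mathcal N(\psi_j)\le\mathcal K_\delta(\varphi).$$
*If $\|\nabla\varphi\|_\infty<M$, they can be chosen with $\|\nabla\psi_j\|_\infty\le M$.*

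Proof: We may assume $\mathcal K_\delta(\varphi)<\infty$. Fix $\eta>0$.

*Step 1: reduction to flat pieces.* Take $\zeta\in C_c^\infty(D)$, $0\le\zeta\le1$, equal to $1$ on an open set whose complement in $D$ has measure at most $\eta$. Mollify $\varphi$ and interpolate on fine simplicial grids. This gives piecewise affine functions $l_j$ near $\operatorname{supp}\zeta$ with $\varepsilon_j=\max_{\operatorname{supp}\zeta}|l_j-\varphi|\to0$. Their gradients tend to $\nabla\varphi$ boundedly a.e., and $\limsup\|\nabla l_j\|_\infty\le\|\nabla\varphi\|_\infty$.

For large $j$, the functions $\varphi+\zeta(l_j-\varepsilon_j-\varphi)$ form an inner approximation of $\varphi$, and they retain the bound $\|\nabla\varphi\|_\infty<M$ if it holds. By Lemma 4.2(ii) with $A=D$, we may replace $\varphi$ by one of them, with an arbitrarily small change in $\mathcal K_\delta$. So we assume that $\varphi$ is locally affine on an open set $P$ with $|D\setminus P|\le\eta$.

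*Step 2: insertion of the fingers.* Since $k$ is Lipschitz, $p$ is $C^1$ up to the flat parts of $\Gamma$. Thus $t$ is continuous on $P$, and
$$P'=\{x\in P\mid s-t>\delta\}$$
is open. Choose finitely many disjoint open cubes, with closures in $P'$, that cover $P'$ up to measure $\eta$. Let $T$ be the union of their closures. Given $r>0$, subdivide them into cubes $Q_i$ and choose constants $a_i$ such that
$$0<a_i<s-\delta,\qquad|t-a_i|\le r\qquad\text{on }Q_i.$$
On $T$ we have $s>\delta$, so $|\nabla\varphi|+c_0\le M$ there for some $c_0>0$.

Let $\ell_\varepsilon^i$ and $q_\varepsilon^i$ be given by Lemma 4.1 for $\ell=\varphi|_{Q_i}$ and $a=a_i$. Define
$$\varphi_\varepsilon=\max\big(\ell^i_\varepsilon,\ \varphi-c_0\operatorname{dist}(\cdot,\partial Q_i)\big)\ \text{ in }Q_i,\qquad\varphi_\varepsilon=\varphi\ \text{ elsewhere}.$$
As $\varepsilon\to0$, these functions form an inner approximation of $\varphi$, and $|\nabla\varphi_\varepsilon|\le M$ on $T$.

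*Step 3: the cost outside $T$.* On $P\setminus P'$ we have $(s-t)^2\le W_\delta$. The rest of $D\setminus T$ has measure at most $2\eta$. Lemma 4.2(ii) and (4.2) give

$$\lim_{\varepsilon\to0}\int_{D\setminus T}k^2(s_\varepsilon-t_\varepsilon)^2d\sigma_\varepsilon\le\int_{D\setminus T}k^2W_\delta\,d\sigma+2\eta\|k\|_\infty^2.\tag{4.3}$$

*Step 4: the cost on $T$.* Fix a cube $Q=Q_i$ and drop the index $i$. Let $\zeta\in C_c^1(Q)$, $0\le\zeta\le1$. For small $\varepsilon$, we have $\varphi_\varepsilon=\ell_\varepsilon$ on a fixed neighbourhood of $\operatorname{supp}\zeta$. The limit of $q_\varepsilon$ has normal derivative $-a$. Applying (2.4) to $p_\varepsilon-q_\varepsilon$ with $\alpha=e$, we get
$$\int\zeta(t_\varepsilon-\tau_\varepsilon)^2d\sigma_\varepsilon\le\frac1\delta\int\zeta(t_\varepsilon-\tau_\varepsilon)^2dx\to\frac1\delta\int\zeta(t-a)^2dx\le\frac{r^2|Q|}\delta.$$

Next, $0\le(s_\varepsilon-\tau_\varepsilon)\,d\sigma_\varepsilon\le dx$. By (2.3) for $q_\varepsilon$, these measures converge weakly-$*$ to $(s-a)\,d\sigma$. Hence Lemma 4.1(iii) gives
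$$\int\zeta k^2(s_\varepsilon-\tau_\varepsilon)^2d\sigma_\varepsilon\le\delta\int\zeta k^2(s_\varepsilon-\tau_\varepsilon)\,d\sigma_\varepsilon\to\delta\int\zeta k^2(s-a)\,d\sigma.$$

Finally, let $B$ be the closure of $\{x\in Q\mid\zeta(x)<1\}$. By Lemma 4.2(i),
$$\limsup_{\varepsilon\to0}\int_Q(1-\zeta)(s_\varepsilon-t_\varepsilon)^2d\sigma_\varepsilon\le\frac1\delta\int_B(1+t^2)\,dx,$$
and the choice of $\zeta$ makes the right-hand side arbitrarily small.

Summing over the cubes and using the triangle inequality, we obtain

$$\limsup_{\varepsilon\to0}\Big(\int_Tk^2(s_\varepsilon-t_\varepsilon)^2d\sigma_\varepsilon\Big)^{1/2}\le\Big(\int_Tk^2W_\delta\,d\sigma+Cr\Big)^{1/2}+Cr,\tag{4.4}$$

where $C$ depends only on $k$, $\delta$ and $|D|$. Since $r$ and $\eta$ are arbitrary, (4.3), (4.4) and a diagonal choice prove the lemma. ∎

Proof of Theorem 2.1(b): By (4.2),
$$\mathcal K_\delta(\varphi)\le\overline{\mathcal N}(\varphi)+\tfrac12\delta\|k\|_\infty^2|D|.$$
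Let $M\to\infty$ in Lemma 4.3 and take a diagonal sequence. It satisfies $\limsup\mathcal N(\varphi_j)\le\overline{\mathcal N}(\varphi)$, and part (a) gives the opposite inequality for the lower limit. ∎

**Remark 4.2.** If $d=1$ and $\varphi$ is piecewise linear, the sequence can be taken piecewise linear, like the trial boundaries in [**12**]. Indeed, interpolate $\psi_j$ on a compact interval outside which it equals $\varphi$. Then subtract the maximal interpolation error times a piecewise linear cut-off equal to $1$ on that interval. As the grid is refined, this gives an inner approximation of $\psi_j$ to which Lemma 4.2(ii) applies with $A=D$.

## 5. Limits of minimizing sequences

We call $\varphi\in\mathcal U$ a *supersolution* if $\lambda\cdot\nu\ge0$, that is $t\le s$, a.e. on $\Gamma(\varphi)$; compare [**2**]. Put
$$R=\frac{s-t}s,\qquad\text{so that}\qquad\lambda\cdot\nu\,d\sigma=kR\,dx.$$
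A supersolution has $0\le R\le1$. It is the water table of the same dam under rain of intensity $kR$.

Lemma 3.1 does not cover overhanging boundaries. Nevertheless, allowing them produces no further limits of minimizing sequences in $\mathcal U$.

**Theorem 5.1.** *For $\varphi\in\mathcal U$ the following are equivalent:*

*(i) $\varphi$ is a supersolution;*

*(ii) there are $\varphi_j\in\mathcal U$ with $\varphi_j\to\varphi$ uniformly and $\mathcal N(\varphi_j)\to0$;*

*(iii) there are $\Omega_j\in\mathcal O$ with $\Omega_j\to\Omega(\varphi)$ and $\mathcal N(\Omega_j)\to0$.*

Proof: By Theorem 2.1, it remains to show that (iii) implies (i). Consider the ball $\mathcal B=\{X\in\mathbb R^{d+1}\mid|X|^2\le X\cdot e\}$ and its support function $h(\alpha)=\max_{X\in\mathcal B}\alpha\cdot X$.

For $t\ge0$ and any unit vector $\nu$ with $s=\nu\cdot e$, put $m=\min(t,s^+)$. Then $m\nu\in\mathcal B$, $m\le\sqrt t$ and $0\le t-m\le|t-s|$. Writing $t^2=tm+(t-m)^2+m(t-m)$, we get
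$$t^2\,\alpha\cdot\nu\le t\,h(\alpha)+|\alpha|\big((t-s)^2+\sqrt t\,|t-s|\big).$$
Integrate this over $\Gamma_j$ against $0\le\zeta\in C_c^1(D)$. By (2.3), $\int\zeta t_j\,d\sigma_j$ is bounded. The integral of the last term therefore tends to zero, by the Cauchy–Schwarz inequality and $\mathcal N(\Omega_j)\to0$.

Lemma 2.3 now gives $t^2\,\alpha\cdot\nu\le t\,h(\alpha)$ a.e. on $\Gamma(\varphi)$, simultaneously for a countable dense set of $\alpha$. Where $t>0$, this means $t\nu\in\mathcal B$, that is $t\le s$. ∎

**Remark 5.1.** The dual-norm cost $F$ of [**12**] behaves differently. Its definition gives
$$\Big|\int_\Gamma\zeta\,\lambda\cdot\nu\,d\sigma\Big|\le(2HF)^{1/2}\|\nabla\zeta\|_{L^2(D)},\qquad\zeta\in C_c^1(D).$$
By (2.3), $F$ stays away from zero along the sequences in (ii), unless $\varphi$ solves the dam problem. Note also that a convergent sequence together with its limit is a compact family. The compactness assumed in [**12**] therefore does not exclude these sequences.

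We next measure the effect of a slope constraint. Let $\overline{\mathcal N}_M(\varphi)$ be the infimum of $\liminf\mathcal N(\varphi_j)$ over all sequences in $\mathcal U$ that tend uniformly to $\varphi$ and satisfy $|\nabla\varphi_j|\le M$.

**Theorem 5.2.** *Let $\varphi\in\mathcal U$ be a supersolution with $\|\nabla\varphi\|_\infty<M$. Then*

$$\frac1{2\sqrt{1+M^2}}\int_Dk^2R^2\,dx\le\overline{\mathcal N}_M(\varphi)\le\frac1{2\sqrt{1+M^2}}\int_Dk^2R\,dx.$$

Proof: The right-hand side is $\mathcal K_\delta(\varphi)$, so the upper bound is Lemma 4.3. For the lower bound,
$$2\mathcal N(\varphi_j)=\int_Dk^2R_j^2s_j\,dx\ge\delta\int_Dk^2R_j^2\,dx.$$
By (2.3), $R_j\to R$ in distributions, and the weights $k(x,\varphi_j(x))$ converge uniformly. The assertion follows from the weak lower semicontinuity of the $L^2$-norm. ∎

This also determines which powers of $s$ repair the cost. Put
$$\mathcal N^\beta(\varphi)=\frac12\int_\Gamma s^{-\beta}(\lambda\cdot\nu)^2\,d\sigma.$$

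**Corollary 5.1.** *If $\beta<1$, every supersolution with bounded gradient is a uniform limit of functions $\varphi_j\in\mathcal U$ with $\mathcal N^\beta(\varphi_j)\to0$. If $\beta\ge1$, every uniform limit in $\mathcal U$ of such a sequence satisfies $\lambda\cdot\nu=0$.*

Proof: For slopes at most $M$ we have $\mathcal N^\beta\le\max(1,\delta^{-\beta})\,\mathcal N$. If $\beta<1$, use Theorem 5.2 and let $M\to\infty$. If $\beta\ge1$, then $2\mathcal N^\beta(\varphi_j)\ge\int k^2R_j^2\,dx$. Hence $R_j\to0$ in $L^2(D)$, and $R=0$ by (2.3). ∎

## 6. The homogeneous rectangular dam

We now take $d=1$, $k\equiv1$, $D=(0,L)$, $S=\{0,L\}$ and $H=y_1>y_2>0$. The function $\varphi_0$ is affine, with $\varphi_0(0)=y_1$ and $\varphi_0(L)=y_2$. This is the situation of [**12**, Example 6.1].

We use the following classical facts [**4**], [**9**], [**10**]. Problem (1.1) has a unique solution. Its free boundary $\varphi^*$ is continuous on $[0,L]$, analytic in $(0,L)$, decreasing and concave, with $\varphi^*(0)=y_1$ and $\varphi^*(L)>y_2$. In particular, $\varphi^*\in\mathcal U$. The Baiocchi transform
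$$w^*(x,y)=\int_y^Hp^*(x,y')\,dy'$$
is continuous on $\overline{\hat\Omega}$ and affine on the base. In $\hat\Omega$ it is positive exactly on $\Omega(\varphi^*)$, and $\Delta w^*=1$ there.

**Example 6.1.** Let $y_2<\tilde y_2\le y_1$. Let $\tilde\varphi$ and $\tilde p$ be the free boundary and the pressure for the downstream level $\tilde y_2$. For $\tilde y_2=y_1$ this is the completely wet dam, with $\tilde\varphi\equiv y_1$ and $\tilde p=y_1-y$.

By concavity, $\tilde\varphi\in\mathcal U$. Let $p$ be the state on $\Omega(\tilde\varphi)$ for the actual level $y_2$. The comparison principle gives $p\le\tilde p$, so $t\le-\partial_\nu\tilde p=s$. Equality cannot hold a.e., since otherwise $\tilde p-p\not\equiv0$ would have zero Cauchy data on an analytic arc.

Thus each $\tilde\varphi$ is the limit of a minimizing sequence of $\mathcal N$, although it does not solve (1.1). For the completely wet dam, Remark 4.2 gives such a sequence of polygons.

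The following lemma leads to two sharper results. Its proof uses Smirnov's device of taking a fractional power of a holomorphic function with positive real part [**7**].

**Lemma 6.1.** *Let $\rho(x)=x(L-x)$. There is $C=C(L,y_1,y_2)$ such that*
$$\int_\Gamma\rho\sqrt t\,d\sigma\le C\qquad\forall\varphi\in\mathcal U.$$

Proof: We first show that $\partial_yp<0$ in $\Omega$. Below the height $y_2$, the head $u$ is constant on each wall, and $\partial_yu=0$ on the base. By reflection, $p$ is smooth on $[0,L]\times[0,y_2)$, with $\partial_yp=-1$ on the base. Hence $p(x,r)\le p(x,0)$ for all $x$ and all small $r>0$.

The function $v=(p(x,y+r)-p(x,y))^+$ therefore vanishes on the base. It also vanishes on the walls and outside $\Omega(\varphi-r)$. So both $v$ and its upward translate by $r$, extended by zero, belong to $V(\Omega)$. Testing with these two functions and subtracting gives $\int|\nabla v|^2=0$. Thus $\partial_yp\le0$, and the strong maximum principle makes the inequality strict.

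The function $G=-\partial_yp-i\,\partial_xp$ is consequently holomorphic with positive real part. The field
$$Y=(\operatorname{Im}\sqrt G,\ \operatorname{Re}\sqrt G)$$
is divergence free, and $|Y|=|\nabla p|^{1/2}$. On $\Gamma$ write $\nu=(-\sin\vartheta,\cos\vartheta)$ with $|\vartheta|<\pi/2$. Then $G=te^{-i\vartheta}$ and
$$Y\cdot\nu=\sqrt t\,\cos(\vartheta/2)\ge\sqrt{t/2}.$$
Apply the divergence theorem to $(\rho-\eta)^+\theta(y)\,Y$ in $\Omega(\varphi-r)$. Let $r\to0$, using the last statement of Lemma 2.2, and then let $\eta\to0$. This gives
$$\int_\Gamma\rho\sqrt t\,d\sigma\le C\int_\Omega|\nabla p|^{1/2}.$$
The right-hand side is bounded because $E(p)\le E(\Phi)$. ∎

**Theorem 6.1.** *For the homogeneous rectangular dam, every supersolution $\varphi$ with bounded slope satisfies*
$$\lim_{M\to\infty}M\,\overline{\mathcal N}_M(\varphi)=\frac12\int_{\Gamma(\varphi)}\lambda\cdot\nu\,d\sigma.$$

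Proof: The upper bound is in Theorem 5.2. For $s\ge\delta$ and $t\ge0$ we claim that
$$(s-t)^2\ge\delta(s-t)-\delta^{3/2}\sqrt t.$$
This is clear unless $0<s-t<\delta$. In that case $0<\delta-(s-t)\le\min(\delta,t)\le\sqrt{\delta t}$, and multiplication by $s-t<\delta$ proves it.

Integrate the inequality over $\Gamma_j$ against $\zeta\in C_c^1(0,L)$, $0\le\zeta\le1$. By (2.3) and Lemma 6.1,
$$2\overline{\mathcal N}_M(\varphi)\ge\delta\int_0^L\zeta R\,dx-C_\zeta\,\delta^{3/2}.$$
Multiply by $M$, let $M\to\infty$, and then let $\zeta$ increase to $1$. ∎

**Theorem 6.2.** *For the homogeneous rectangular dam there is $C=C(L,y_1,y_2)$ such that*
$$w^*(x,\varphi(x))\le C\,\mathcal N(\varphi)^{1/3}\qquad\forall\varphi\in\mathcal U,\ x\in(0,L).$$
*Consequently, for any sequence in $\mathcal U$ with $\mathcal N(\varphi_j)\to0$, we have $(\varphi^*-\varphi_j)^+\to0$ locally uniformly in $(0,L)$.*

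Proof: Let $\mathcal N(\varphi)<\infty$. Hölder's inequality and Lemma 6.1 give
$$\int_0^L\rho R^-dx=\int_\Gamma\rho\,(t-s)^+d\sigma\le\Big(\int_\Gamma\rho\sqrt t\,d\sigma\Big)^{2/3}\Big(\int_\Gamma\rho\,(t-s)^2d\sigma\Big)^{1/3}\le C\mathcal N(\varphi)^{1/3}.$$
Let $m$ solve $-m''=R^-$ with $m(0)=m(L)=0$. The Green function of $(0,L)$ at $(x,x')$ is at most $\rho(x')/L$. Hence $m$ is continuous on $[0,L]$, and $0\le m\le C\mathcal N(\varphi)^{1/3}$.

Let $w=\int_y^Hp\,dy'$. Since $p\in H^1(\hat\Omega)$, this function is continuous on $\overline{\hat\Omega}$. It is nonnegative and equals $w^*$ on the walls and on the top. By $(P(\Omega))$ and (2.1), every smooth $v$ that vanishes near the walls satisfies
$$\int_\Omega(\nabla p+e)\cdot\nabla v=\int_0^LR(x)\,v(x,\varphi(x))\,dx.$$
Take first $v=\int_0^y\xi\,dy'$ with $\xi\in C_c^\infty(\hat\Omega)$, and then $v=v(x)$. In the sense of distributions, this gives
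$$\Delta w=(1-R)\,1_\Omega\le1+R^-\ \text{ in }\hat\Omega,\qquad-\partial_x^2w(\cdot,0)=R\ \text{ in }(0,L).$$

Thus $\tilde w=w+m$ is nonnegative, satisfies $\Delta\tilde w\le1$ and is concave on the base. It follows that $\tilde w\ge w^*$ on $\partial\hat\Omega$. On the open set $\{w^*>\tilde w\}$ we have $w^*>0$, so $w^*-\tilde w$ is subharmonic there. By the maximum principle this set is empty. Since $w=0$ on $\Gamma(\varphi)$, we conclude that $w^*(x,\varphi(x))\le m(x)$.

The last assertion follows because $\varphi_j\ge y_2$ and $w^*$ has a positive minimum on each compact subset of $\Omega(\varphi^*)$. ∎

## 7. Conclusions

Under the assumptions of Section 2, the $L^2$-norm of the flux cannot replace the dual norm unless the trial boundaries are restricted further. In a uniform limit it retains the full cost of outflow and loses the cost of inflow. A slope bound $M$ excludes the false limits, but for those of bounded slope only by a margin of order $1/M$. On graphs, the weight $1/(\nu\cdot e)$ excludes them with no slope bound. For a polygonal boundary, this weight replaces the length of each edge by its squared length divided by the length of its horizontal projection.

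Our results concern the exact flux. They say nothing against the coarse-mesh computations in [**12**], nor against the theorems proved there for the dual norm. We have not determined the positive values of the envelope when overhanging competitors are allowed. Nor have we treated permeabilities that decrease with height, for which the pressure may change sign.
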